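\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\no}{\mathit{not}\,}
\newcommand{\ar}{\leftarrow}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\nb}{\mathit{neg}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Halt}{\mathit{Halt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Query Answering in Resource-Based Answer Set Semantics\\
for Finitely Based Programs with Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costantini and Formisano proposed a top-down procedure for credulous queries to finite ground programs under resource-based answer set semantics. We give a new procedure and prove it correct and complete for \emph{finitely based} programs. These may contain function symbols. Their layering must be well-founded and recursively enumerable, and each atom at or below a negated atom must have a computable finite set of sufficient derivations. The class includes all finitely recursive programs, with no condition on odd cycles, and programs with infinite recursion through negation. Queries may contain variables, negative literals and finitely many ground constraints, and ground queries may be posed in sequence. Under the dependency layering, the procedure terminates on ground queries to finitely recursive programs. We also show that query answering is $\Sigma^p_2$-complete for finite ground programs and $\Sigma^1_2$-complete for unrestricted programs.
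\end{abstract}

\section{Introduction}

Answer set semantics \cite{GL88} assigns a meaning to a logic program as a whole, which makes it hard to answer a query from the rules on which the query depends. Several goal-oriented methods have nevertheless been devised. Gebser et al.\ \cite{GGMS09} pass to $\iota$-answer sets, which can be built incrementally and admit a query-oriented calculus. Bonatti, Pontelli and Son \cite{BPS08} define a credulous resolution for non-ground programs, sound and complete on suitable classes, and Marple, Salazar and Gupta \cite{MSG17} execute predicate programs without grounding them. Function symbols set a limit to such methods. A program is \emph{finitely recursive} if each ground atom depends on finitely many atoms, and \emph{finitary} if moreover only finitely many atoms lie on odd cycles \cite{Bon04}. Already for finitely recursive programs, the credulous consequences under answer set semantics are not recursively enumerable (r.e.) \cite[Section~5]{BBC09}.

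Resource-based answer set semantics (RAS), due to Costantini and Formisano \cite{CF15}, does not regard odd cycles as inconsistencies. It selects maximal sets of atoms that can be derived without contradicting the negative assumptions used. In \cite{CF16} the same authors define RAS-XSB-resolution for finite ground programs. Their main result (Theorem~3.1 there) states that an atomic query succeeds exactly when the atom belongs to some resource-based answer set. Their Theorem~3.2 concerns sequences of queries. Non-ground programs, finitary programs and constraint checking are left as future work.

Extending that result requires a different treatment of negation. Consider the program
\[
\Pi_1=\{\,q\ar\no b.\quad b\ar\no c.\quad c\ar\no d.\quad d\ar\no c.\,\}.
\]
As we read \cite[Definition~3.5]{CF16}, $\no c$ is allowed to succeed, and so $b$ succeeds. Since $b$ lies on no cycle, $\no b$ cannot be assumed, and the query $q$ fails. Yet $\{c,q\}$ is an ordinary answer set. What is missing is a step that proves $c$ \emph{in order to} make $b$ unprovable. Our proofs do not rely on the theorems of \cite{CF16}.

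In this paper we define \emph{challenge resolution}, which is built on such a step. To establish $\no B$, it tests whether $B$ could still be derived together with the atoms proved so far at or below the layer of $B$. If so, it proves a further atom that conflicts with the derivation found, and tests again. In summary:
\begin{itemize}
\item Challenge resolution is correct and complete for all \emph{finitely based} programs (Definition~\ref{def:based} and Theorem~\ref{thm:main}). The assumptions are a well-founded r.e.\ layering, and computable finite sets of sufficient derivations for the atoms at or below negated ones. All finitely recursive programs qualify, hence all finite ground and all finitary ones.
\item It handles negative literals, variables, finitely many ground constraints, and sequences of ground queries (Theorems~\ref{thm:main} and~\ref{thm:context}).
\item Under the dependency layering, it terminates on ground queries to finitely recursive programs and uses only relevant rules. On finite ground programs it yields a $\Sigma^p_2$ upper bound, which is tight (Theorems~\ref{thm:term} and~\ref{thm:finite}).
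\item The assumptions cannot simply be dropped (Theorems~\ref{thm:analytic} and~\ref{thm:limits}). In particular, query answering for arbitrary programs is $\Sigma^1_2$-complete.
\end{itemize}

Several ingredients come from earlier work. Our supports are the proof schemes of Marek, Nerode and Remmel, and our finiteness condition adapts their recursive finite support property (see \cite{CMR13}). Positive queries to a single layer are essentially the situation treated in \cite{GGMS09}. Layerwise maximization resembles Brewka's preferred subtheories \cite{Bre89}. It also resembles the \emph{cf1.5} argumentation semantics of Andrews and San Mauro \cite{AS25}, who use compactness to prove existence and directionality for finitary frameworks. Refuting an atom by counter-attacking its derivations goes back to Eshghi and Kowalski \cite{EK89}. The new difficulty is that maximality, in layers that may be infinite, must be certified by a finite goal-directed derivation.

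Section~\ref{sec:back} fixes the semantics, Section~\ref{sec:proc} presents the procedure and its properties, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix. For standard notions we follow \cite{Llo87}. A \emph{program} is a finite set of normal rules, possibly with function symbols, and stands for the set of its ground instances. Atoms and rules are ground unless variables are mentioned.

\section{Background on Resource-based Answer Sets}\label{sec:back}

For a set $S$ of rules, $\hd(S)$ is the set of their heads and $\nb(S)$ is the set of atoms negated in their bodies. The next definition applies to any set $\Pi$ of ground rules.

\begin{definition}[Supports]\label{def:support}
A \emph{support} is a finite set $S\subseteq\Pi$ that can be ordered so that each positive body atom is the head of an earlier rule.
\begin{itemize}
\item $S$ is \emph{consistent} if $\hd(S)\cap\nb(S)=\emptyset$.
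\item $S$ is \emph{valid in} a set $I$ of atoms if $\hd(S)\subseteq I$ and $\nb(S)\cap I=\emptyset$.
\item $S$ is a \emph{support for} $A$ if it is inclusion-minimal among the supports with $A\in\hd(S)$.
\end{itemize}
A set $I$ is \emph{consistently supported} (CS) if for each $A\in I$ some support for $A$ is valid in $I$. An \emph{MCS} is an inclusion-maximal CS set.
\end{definition}

This rephrases \cite[Definitions~A.8 and~A.9]{CF16}. We use the following facts freely. Finite unions of supports are supports. A support with $A$ among its heads includes a support for $A$, so the heads of a consistent support form a CS set. In a support for $A$, every head is reachable from $A$ along positive dependencies, because the rules with such heads already form a support.

Resource-based answer sets are built layer by layer. We make the choice of layers explicit.

\begin{definition}[Layerings]
A \emph{layering} of $\Pi$ is a preorder $\preceq$ on atoms such that $B\preceq A$ whenever $B$ occurs in the body of a rule with head $A$, and whose strict part $\prec$ is well-founded. Its equivalence classes are the \emph{layers}. We put $\dn A=\{B:B\preceq A\}$, and write $C^{<}$ for the set of atoms strictly below a layer $C$.
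\end{definition}

All atoms of a support for $A$ lie in $\dn A$. Every program has the \emph{flat} layering, with a single layer, and the layering given by dependency among predicate symbols. The reflexive and transitive dependency relation on ground atoms is always r.e. When its strict part is well-founded we call it the \emph{dependency layering}.

For a layer $C$ and a set $I$, take the rules with head in $C$ whose body literals over $C^{<}$ are true in $I$, and erase those literals. The result, $\Pi[C,I]$, has all its atoms in $C$ and depends only on $I\cap C^{<}$.

\begin{definition}[Resource-based answer sets]\label{def:ras}
Given a layering, $M$ is a \emph{resource-based answer set} (a RAS) of $\Pi$ if $M\cap C$ is an MCS of $\Pi[C,M]$ for every layer $C$.
\end{definition}

The semantics is described in two ways in \cite{CF16}. Definition~B.6 there takes an MCS of each simplified component of a decomposition. Theorem~B.1 there, like \cite{Cos19}, takes the MCSs of the whole program. These descriptions are not equivalent: $\{a\ar\no b.\ \ b.\}$ has the MCS $\{a\}$, which is lost if $b$ is evaluated first. Definition~\ref{def:ras} covers both, through the layering induced by the decomposition and through the flat layering, respectively.\footnote{Definition~B.5 of \cite{CF16} also presents each MCS as a value of an operator $\hat\Gamma$. We do not treat this as a further requirement, since finite programs could then lack a RAS. For $x_i\ar\no y_{i+1}$ and $y_i\ar x_i$ ($i\in\mathbb Z_3$), the values of $\hat\Gamma$ are unions of pairs $\{x_i,y_i\}$. A union of two or more pairs is not CS, and a single pair is properly included in the CS set $\{x_i,y_i,x_{i+1}\}$.}

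The procedure rests on the following way of saying that the resources for deriving an atom have been used up.

\begin{definition}[Blocking]
A set of atoms is \emph{compatible} if it is included in some CS set. A set $X$ \emph{blocks} an atom $B$ if $(X\cap\dn B)\cup\{B\}$ is not compatible.
\end{definition}

If $X$ blocks $B$, then so does every superset of $X$, and no CS set that includes $X\cap\dn B$ contains $B$.

\begin{proposition}\label{prop:char}
For every program and layering, $M$ is a RAS iff $M$ is CS and blocks every atom outside $M$. In particular, every answer set is a RAS and every RAS is an MCS.
\end{proposition}

\section{A Top-down Procedure for Finitely Based Programs}\label{sec:proc}

Supports can be generated top-down, without grounding the program beforehand. One runs SLD-resolution on $A$, passing over negative literals, and instantiates any variables left in the rules used. By lifting and independence of the computation rule \cite{Llo87}, every support for $A$ arises in this way. To decide blocking, we also need to know when enough supports have been seen.

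\begin{definition}[Finitely based programs]\label{def:based}
A \emph{base} of an atom $A$ is a finite set of supports for $A$ such that, in every CS set containing $A$, one of them is valid. A program with an r.e.\ layering is \emph{finitely based over} a set $F$ of atoms if
\begin{itemize}
\item $F$ is downward closed under $\preceq$ and contains $\nb(\Pi)$, and
\item some algorithm computes a base of $A$ for every $A\in F$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:classes}
In each of the following cases, $\Pi$ is finitely based over the set of all atoms, for every r.e.\ layering.
\begin{enumerate}
\item[(a)] $\Pi$ has finitely many ground instances.
\item[(b)] Every variable of a rule occurs in its head, and from each atom only finitely many atoms are reachable through positive body literals.
\item[(c)] $\Pi$ is finitely recursive. In this case the dependency layering exists.
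\item[(d)] When negative literals are passed over, every ground atom has a finite SLD-tree under the leftmost computation rule, and each of its refutations makes the rules used ground.
\end{enumerate}
\end{proposition}

Conditions (b) and (d) do not restrict recursion through negation. Moreover, every definite program is finitely based over $F=\emptyset$.

A \emph{query} is a finite set of literals and ground constraints $\ar L_1,\dots,L_k$. A set of atoms \emph{satisfies} a ground query if it makes all its literals true and falsifies some $L_i$ in each constraint. A ground query is \emph{over $F$} if $F$ contains the atoms of its negative literals and the atoms occurring positively in its constraints. In the cases of Proposition~\ref{prop:classes} this is no restriction.

The procedure maintains a \emph{table}, which is a consistent support. An assumption $\no B$ made in the layer of $B$ needs no further justification. An assumption made in a higher layer does, because lower layers are maximized first.

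\begin{definition}[Safe tables]
For a set $S$ of rules, $\ext(S)$ is the set of atoms $B$ such that $\no B$ occurs in a rule of $S$ whose head is strictly above $B$. A table $S$ is \emph{safe} if $\hd(S)$ blocks every atom of $\ext(S)$.
\end{definition}

\begin{definition}[Witnesses and challengers]\label{def:chall}
A \emph{witness} for $B$ over a table $S$ is a consistent support $W$, with all its atoms in $\dn B$, such that $(\hd(S)\cap\dn B)\cup\{B\}\subseteq\hd(W)$. A \emph{challenger} of a consistent support $W$ is an atom $E\notin\hd(W)$ such that
\begin{enumerate}
\item[(i)] $E\in\nb(W)$, or
\item[(ii)] some rule with head $E$ contains $\no D$, where $D\in\hd(W)$ and $E\preceq D$.
\end{enumerate}
\end{definition}

For $B\in F$, one can try all ways of choosing a member of the base of each atom in $(\hd(S)\cap\dn B)\cup\{B\}$. Either some choice has a consistent union, which is a witness, or $\hd(S)$ blocks $B$ (Lemma~\ref{lem:compact}). This test makes no recursive call through negation. A challenger of a witness lies in $\dn B\setminus\hd(W)$, and is therefore not in $\hd(S)$.

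\begin{definition}[Challenge resolution]\label{def:proc}
A \emph{state} $\langle G,S\rangle$ consists of a ground query $G$ and a table $S$. To \emph{resolve} an atom $A$ is to choose a support $S'$ for $A$ such that $S\cup S'$ is consistent, to add $S'$ to $S$, and to add $\no B$ to $G$ for each $B\in\ext(S')$. A step selects an element of $G$ and proceeds as follows.
\begin{enumerate}
\item[(1)] A constraint is replaced by the complement of one of its literals.
\item[(2)] An atom $A\in\hd(S)$ is removed.
\item[(3)] An atom $A\notin\hd(S)$ is removed and resolved.
\item[(4)] A literal $\no B$ such that $\hd(S)$ blocks $B$ is removed.
\item[(5)] A literal $\no B$ such that $B\notin\hd(S)$ and $\hd(S)$ does not block $B$ is kept. A witness for $B$ over $S$ is computed, and one of its challengers is resolved.
\end{enumerate}
A derivation \emph{succeeds with} $S$ if it reaches $\langle\emptyset,S\rangle$.
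\end{definition}

The selected element and the witness may be fixed by any strategy. The search ranges only over the literal in step (1), the support, and the challenger.

For example, take $\Pi_1$ with the dependency layering. Resolving $q$ creates the goal $\no b$. The witness $\{b\ar\no c\}$ has the challenger $c$. Resolving $c$ by $c\ar\no d$ creates no goal, as $c$ and $d$ share a layer. Now $\{b,c\}$ is not compatible, so step (4) applies and $q$ succeeds.

As a second example, consider the following program, in a language with the constant $0$:
\[
p(X)\ar\no p(s(X)).\qquad p(s(s(X)))\ar\no p(X).
\]
It satisfies Proposition~\ref{prop:classes}(b). It is not finitely recursive, since its atoms form one infinite layer, which contains infinitely many odd cycles. Writing $p_n$ for $p(s^n(0))$, the query $\no p_0$ has the following derivation.
\begin{center}
\begin{tabular}{llll}
$\hd(S)$ & witness & challenger chosen & rule added\\\hline
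$\emptyset$ & $p_0\ar\no p_1$ & $p_2$, by (ii) & $p_2\ar\no p_0$\\
$\{p_2\}$ & $p_0\ar\no p_1,\ \ p_2\ar\no p_3$ & $p_3$, by (i) & $p_3\ar\no p_4$\\
$\{p_2,p_3\}$ & none, so the query succeeds & &
\end{tabular}
\end{center}
Using $\no p_0$ to prove $p_2$ was not enough, because $p_2$ has a second derivation. Only after $p_3$ is proved is $p_0$ blocked.

Finally, we define the evaluation of sequences of queries.

\begin{definition}[Query sequences]\label{def:seq}
Let $Q_1,\dots,Q_k$ be ground queries and let $\mathcal K_0=\{\emptyset\}$. The query $Q_i$ \emph{succeeds in context} if some derivation from $\langle Q_i,S\rangle$ with $S\in\mathcal K_{i-1}$ succeeds. In that case $\mathcal K_i$ is the set of the final tables of all such derivations. Otherwise $\mathcal K_i=\mathcal K_{i-1}$.
\end{definition}

Operationally, a new query continues from the current table and may backtrack into earlier successful queries, as in a Prolog conjunction.

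\subsection{Properties of challenge resolution}\label{sec:prop}

\begin{theorem}[Correctness and completeness]\label{thm:main}
Let $\Pi$, with a given r.e.\ layering, be finitely based over $F$. Let $Q$ be a ground query over $F$ and let $S_0$ be a safe table, for instance $\emptyset$. The following hold for every strategy.
\begin{enumerate}
\item[(a)] If a derivation from $\langle Q,S_0\rangle$ succeeds with $S$, then $S$ is safe, some RAS includes $\hd(S)$, and every RAS that includes $\hd(S)$ satisfies $Q$.
\item[(b)] If a RAS $M$ satisfies $Q$ and $S_0$ is valid in $M$, then some derivation from $\langle Q,S_0\rangle$ succeeds with a table valid in $M$.
\end{enumerate}
Thus $\langle Q,\emptyset\rangle$ has a successful derivation iff some RAS satisfies $Q$. Moreover:
\begin{enumerate}
\item[(c)] The search can be carried out effectively. For a query $Q$ with variables, all of whose ground instances are over $F$, it enumerates exactly the ground instances satisfied by some RAS.
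\end{enumerate}
\end{theorem}

The equivalence stated in \cite[Theorem~3.1]{CF16} is obtained, for the present procedure, when $\Pi$ is finite and ground and $Q$ is one atom. The empty query shows that every finitely based program has a RAS.

\begin{theorem}[Contextual correctness and completeness]\label{thm:context}
Let $\Pi$ be finitely based over $F$ and let $Q_1,\dots,Q_k$ be ground queries over $F$. Then $Q_i$ succeeds in context iff some RAS satisfies $Q_i$ and all the earlier queries that succeeded. Some RAS satisfies all the successful queries, and no such RAS satisfies an unsuccessful one.
\end{theorem}

Theorem~3.2 of \cite{CF16} also asserts that every pattern of truth values realized by a RAS is the outcome of the sequence. This converse cannot be retained. For $\{a\ar\no b.\ \ b\ar\no a.\}$ and the sequence $a,b$, completeness forces $a$ to succeed, although $\{b\}$ is a RAS.

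\begin{theorem}[Termination]\label{thm:term}
Let $\Pi$ be finitely recursive, with the dependency layering, and let $Q$ be a ground query. The tree of derivations from $\langle Q,\emptyset\rangle$ is finite and computable. It involves only the atoms of $Q$ and those on which they depend. The same holds for sequences of ground queries.
\end{theorem}

For these programs one can therefore also decide whether a ground literal holds in every RAS, by querying its complement.

\begin{theorem}[Finite programs]\label{thm:finite}
Given a finite ground program, a layering and a ground query, deciding whether some RAS satisfies the query is $\Sigma^p_2$-complete. Hardness holds for one negative literal, however the layering is chosen, and for one atom under the dependency layering.
\end{theorem}

The corresponding problem for answer sets is in NP. So RAS queries are harder, unless the polynomial hierarchy collapses.

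\subsection{Limits of query answering}\label{sec:limits}

Without bases, no effective procedure is correct and complete.

\begin{theorem}\label{thm:analytic}
For programs with function symbols, deciding whether a ground atom belongs to some RAS is $\Sigma^1_2$-complete. This holds under the flat layering, and also under the dependency layering for programs that have one. Under the flat layering, the existence of a RAS is itself $\Sigma^1_2$-complete.
\end{theorem}

The last theorem shows that termination cannot be added to Theorem~\ref{thm:main}, and that neither well-foundedness nor groundness of constraints can be removed from it.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] There is a program, finitely based over all atoms under its dependency layering, for which it is undecidable whether a ground literal holds in some RAS.
\item[(b)] There is a program satisfying Proposition~\ref{prop:classes}(b) such that, if Definition~\ref{def:ras} is applied to its non-well-founded dependency preorder, the set of atoms belonging to some RAS is not r.e.
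\item[(c)] There is a finitely recursive definite program for which the set of non-ground constraints satisfied (in all their instances) by some RAS is not r.e.
\end{enumerate}
\end{theorem}

\section{Concluding Remarks}\label{sec:concl}

For finitely based programs, every query over $F$ that holds in a RAS is guaranteed by finitely many atoms of that RAS, and challenge resolution finds such atoms from the goal. This gives a complete credulous procedure for all finitely recursive programs and beyond, where answer set semantics admits none.

We have not addressed implementation. Variables that unification leaves unbound are instantiated by enumeration, and a symbolic treatment by constructive negation would be preferable. It would also be useful to find conditions on non-ground constraints that avoid Theorem~\ref{thm:limits}(c).

\appendix

\section{Proofs from Section~\ref{sec:back}}

\begin{lemma}\label{lem:split}
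For every program and layering:
\begin{enumerate}
\item[(a)] $I$ is CS iff $I\cap C$ is CS for $\Pi[C,I]$ for every layer $C$.
\item[(b)] If $I$ is CS, $C$ is a layer and $J\subseteq C$, then $(I\cap C^{<})\cup J$ is CS iff $J$ is CS for $\Pi[C,I]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S$ be a support valid in $I$. Its rules with head in $C$ all survive in $\Pi[C,I]$, where they form a support valid in $I\cap C$. This gives one direction.

For the other, we show by well-founded induction on $C$ that each $A\in I\cap C$ is a head of a support valid in $I$. Take a support for $A$ in $\Pi[C,I]$ that is valid in $I\cap C$, and restore the erased literals. These are true in $I$. The finitely many positive ones lie in $I\cap C^{<}$, so by induction they have supports valid in $I$. Placing those supports first gives the required support.

(b) Apply (a) to $(I\cap C^{<})\cup J$. On the layers below $C$ the condition is the same as for $I$. On $C$ it says that $J$ is CS for $\Pi[C,I]$. On every other layer the set is empty, hence CS.
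\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Let $M$ be a RAS. It is CS by Lemma~\ref{lem:split}(a). Suppose that $B\notin M$ and that a CS set $I$ includes $(M\cap\dn B)\cup\{B\}$. Choose a minimal layer $C\subseteq\dn B$ on which $I$ and $M$ differ. Then $\Pi[C,I]=\Pi[C,M]$, and $I\cap C$ is a CS set of this program that properly includes $M\cap C$. This contradicts Definition~\ref{def:ras}.

Conversely, let $M$ be CS and block every atom outside it. By Lemma~\ref{lem:split}(a), $M\cap C$ is CS for $\Pi[C,M]$. Suppose that $J\supsetneq M\cap C$ is also CS for $\Pi[C,M]$, and take $B\in J\setminus M$. By Lemma~\ref{lem:split}(b), $(M\cap C^{<})\cup J$ is CS. It includes $(M\cap\dn B)\cup\{B\}$, a contradiction.

A CS set that blocks every atom outside it has no proper CS superset, so every RAS is an MCS. Finally, let $M$ be an answer set, so that $M$ is CS. Suppose that a CS set $I$ includes $(M\cap\dn B)\cup\{B\}$, and let $S$ be a support for $B$ valid in $I$. Since $\nb(S)\subseteq\dn B$, we have $\nb(S)\cap M=\emptyset$. Hence $B$ is in the least model of the reduct $\Pi^M$, which is $M$. So $M$ blocks every atom outside it.
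\end{proof}

\section{Proofs from Sections~\ref{sec:proc} and~\ref{sec:prop}}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
In each case we compute, from $A$, a finite set of rules that includes every support for $A$. Inspecting its subsets yields all supports for $A$, and these form a base.

In case (a), take all ground rules. In case (b), matching an atom against the rule heads gives all its ground rules, and there are finitely many. Do this for $A$ and repeat it for each new positive body atom. The process stops by hypothesis.

In case (c), if the Herbrand universe is finite then (a) applies. Otherwise, a variable occurring only in the body of a rule would make an atom depend on infinitely many atoms, so (b) applies. The dependency preorder is well-founded because each $\dn A$ is finite.

In case (d), every support for $A$ consists of instances of the rules used in one refutation of $A$. There are finitely many refutations, and their rules are already ground.
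\end{proof}

In the next four lemmas, $\Pi$ is finitely based over $F$.

\begin{lemma}\label{lem:compact}
\leavevmode
\begin{enumerate}
\item[(a)] A set $Y\subseteq F$ is compatible if all its finite subsets are.
\item[(b)] The union of a nonempty chain of CS subsets of $F$ is CS.
\item[(c)] A finite set $Y\subseteq F$ is compatible iff one can choose a member of the base of each $A\in Y$ so that the union of the chosen supports is consistent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the propositional theory over $F$ that contains, for each $A\in F$, the formula
\[
A\ \rightarrow\ \bigvee_{S\text{ in the base of }A}\Big(\bigwedge_{D\in\hd(S)}D\ \wedge\bigwedge_{D\in\nb(S)}\neg D\Big).
\]
The models of $\Phi$ are exactly the CS subsets of $F$. If $I$ is CS then so is $I\cap F$, because $F$ is downward closed. So $Y\subseteq F$ is compatible iff $\Phi\cup Y$ is satisfiable, and (a) follows by propositional compactness.

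For (b), each formula of $\Phi$ has finitely many atoms, and on these the union agrees with some member of the chain.

For (c), if a CS set $I$ includes $Y$, choose base members valid in $I$. Their union is valid in $I$, hence consistent. Conversely, the heads of a consistent union form a CS set that includes $Y$.
\end{proof}

\begin{lemma}\label{lem:extend}
If $S$ is a safe table, then some RAS includes $\hd(S)$.
\end{lemma}

\begin{proof}
By well-founded recursion we choose, for each layer $C$, an MCS $M_C$ of $\Pi[C,K]$ that includes $\hd(S)\cap C$. Here $K$ is the union of the sets chosen for the layers strictly below $C$. The union of all the $M_C$ is then the required RAS.

Suppose that the choices below $C$ have been made. Then $K$ is CS by Lemma~\ref{lem:split}(a), and $\hd(S)\cap C^{<}\subseteq K$. Consider a rule of $S$ with head in $C$. Its positive body atoms in $C^{<}$ belong to $\hd(S)$, hence to $K$. If it contains $\no B$ with $B\in C^{<}$, then $B\in\ext(S)$, so $\hd(S)$ blocks $B$. As $K$ is CS and includes $\hd(S)\cap\dn B$, we get $B\notin K$. Thus all these rules survive in $\Pi[C,K]$. They form a consistent support there, so $\hd(S)\cap C$ is CS for $\Pi[C,K]$. It remains to extend this set to an MCS.

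If $C\subseteq F$, then $K\subseteq F$. By Lemmas~\ref{lem:split}(b) and~\ref{lem:compact}(b), the CS sets of $\Pi[C,K]$ are closed under unions of nonempty chains, and Zorn's lemma applies. Otherwise $C\cap F=\emptyset$, so no atom of $C$ is negated in $\Pi$. Then $\Pi[C,K]$ is definite, and its least model is its greatest CS set.
\end{proof}

Say that a table $T$ \emph{settles} an atom $A$ if $A\in\hd(T)$, and settles $\no B$ if $\hd(T)$ blocks $B$. It settles a constraint if it settles the complement of one of its literals.

\begin{lemma}\label{lem:cert}
Let $M$ be a RAS that satisfies a ground query $Q$ over $F$, and let $S_0$ be a safe table valid in $M$. Then some safe table $T\supseteq S_0$ is valid in $M$ and settles every element of $Q$.
\end{lemma}

\begin{proof}
A finite union of safe tables valid in $M$ is again a safe table valid in $M$, and it settles whatever its parts settle. For each $B\in F\setminus M$, Proposition~\ref{prop:char} and Lemma~\ref{lem:compact}(a) give a finite set $Y_B\subseteq M\cap\dn B$ that blocks $B$.

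We construct, by well-founded induction on $A\in M$, a safe table $T_A$ valid in $M$ with $A\in\hd(T_A)$. Take a support $S$ for $A$ valid in $M$. Each $B\in\ext(S)$ lies in $F\setminus M$ and satisfies $B\prec A$. So all atoms of $Y_B$ are strictly below $A$, and we may put
\[
T_A=S\ \cup\bigcup_{B\in\ext(S)}\ \bigcup_{E\in Y_B}T_E .
\]
This is a support valid in $M$. Its heads include each $Y_B$, so they block the atoms of $\ext(S)$. They block the atoms of each $\ext(T_E)$ by induction. Hence $T_A$ is safe.

An atom $A\in M$ is settled by $T_A$. A literal $\no B$ with $B\in F\setminus M$ is settled by $\bigcup_{E\in Y_B}T_E$. For each constraint of $Q$, pick a literal false in $M$ and use the table that settles its complement. Let $T$ be the union of $S_0$ and the tables so obtained for the elements of $Q$.
\end{proof}

The next lemma is the reason why step (5) may be confined to challengers, whichever witness is used.

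\begin{lemma}\label{lem:chall}
Let $T$ be a safe table such that $\hd(T)$ blocks $B$, and let $W$ be a consistent support with $B\in\hd(W)$. Then some challenger of $W$ belongs to $\hd(T)$.
\end{lemma}

\begin{proof}
An atom of $\nb(W)\cap\hd(T)$ is a challenger of kind (i), since $W$ is consistent. So assume $\nb(W)\cap\hd(T)=\emptyset$.

Among the atoms of $\hd(W)$ blocked by $\hd(T)$, which include $B$, choose a $\prec$-minimal one, $D$. Let $T'$ consist of the rules of $T$ with head in $\dn D\setminus\hd(W)$. List $W$ first, and then $T'$ in the order of $T$. A positive body atom of a rule of $T'$ lies in $\dn D$ and is the head of an earlier rule of $T$. It is therefore in $\hd(W)$ or the head of an earlier rule of $T'$. So $W\cup T'$ is a support. Its heads include $(\hd(T)\cap\dn D)\cup\{D\}$, which is not compatible. Hence $W\cup T'$ is not consistent.

Thus some rule $r\in W\cup T'$ contains $\no D'$ with $D'\in\hd(W)\cup\hd(T')$. We have $r\notin W$, because $\nb(W)$ is disjoint from both $\hd(W)$ and $\hd(T)$. So $r\in T'$, and the consistency of $T$ gives $D'\in\hd(W)$. Let $E$ be the head of $r$. Then $E\in\hd(T)\setminus\hd(W)$ and $D'\preceq E\preceq D$.

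If $D'\prec E$, then $D'\in\ext(T)$, so $\hd(T)$ blocks $D'$. As $D'\prec D$, this contradicts the choice of $D$. Hence $E\preceq D'$, and $E$ is a challenger of kind (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every query that occurs in a derivation is over $F$, since $\ext(S')\subseteq\nb(\Pi)\subseteq F$. By Lemma~\ref{lem:compact}(c), a witness therefore exists whenever step (5) asks for one.

(a) Every state $\langle G,S\rangle$ of the derivation has the following two properties.
\begin{itemize}
\item For each $B\in\ext(S)$, either $\hd(S)$ blocks $B$ or $\no B\in G$.
\item Every CS set that includes $\hd(S)$ and satisfies $G$ also satisfies $Q$.
\end{itemize}
Both hold initially. They are preserved for the following reasons. Tables only grow, and resolving adds a goal for each atom of $\ext(S')$. An atom is removed from $G$ only if it is a head of the resulting table. A literal $\no B$ is removed only if $B$ is blocked. A constraint is replaced by a literal that implies it.

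When $G=\emptyset$, the first property says that $S$ is safe, so Lemma~\ref{lem:extend} gives a RAS that includes $\hd(S)$. Every such RAS is CS, and satisfies $Q$ by the second property.

(b) Take $T$ from Lemma~\ref{lem:cert}. Call a state $\langle G,S\rangle$ \emph{good} if $S\subseteq T$ and $T$ settles every element of $G$. The initial state is good. In a good state, any atom $A\in\hd(T)$ can be resolved by a support $S'\subseteq T$ for $A$. Indeed $S\cup S'\subseteq T$ is consistent, and $T$ settles the new goals because $\ext(S')\subseteq\ext(T)$.

Whichever element of a good state is selected, some step leads to a good state.
\begin{itemize}
\item For a constraint, choose a complement settled by $T$.
\item An atom belongs to $\hd(T)$. Use step (2), or step (3) with a support included in $T$.
\item For $\no B$, use step (4) if it applies. Otherwise note that $B\notin\hd(T)$, since $\hd(T)$ is CS and blocks $B$. So $B\notin\hd(S)$, and step (5) applies. By Lemma~\ref{lem:chall} the witness has a challenger in $\hd(T)$, which we resolve within $T$.
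\end{itemize}
Steps (3) and (5) strictly enlarge $\hd(S)$ inside the finite set $\hd(T)$, so they occur finitely often. The other steps decrease the \emph{weight} of $G$, defined as the number of its literals plus twice the number of its constraints. The derivation therefore ends, and it can end only with $G=\emptyset$. The final table is included in $T$, hence valid in $M$.

(c) Use Lemma~\ref{lem:compact}(c) to test blocking and to compute witnesses. The remaining obstacle is that $\preceq$ is only r.e. Let $R_0\subseteq R_1\subseteq\cdots$ be a computable sequence of finite relations with union $\preceq$. Define \emph{$k$-derivations} by making three changes to Definition~\ref{def:proc}.
\begin{itemize}
\item In resolving, $\no B$ in a rule with head $A$ becomes a goal unless $(A,B)\in R_k$.
\item In steps (4) and (5), $\hd(S)\cap\dn B$ is replaced by $\{A\in\hd(S):(A,B)\in R_k\}$.
\item In Definition~\ref{def:chall}(ii), $E\preceq D$ is replaced by $(E,D)\in R_k$.
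\end{itemize}
The first change only adds goals, which are still over $F$. The second makes the condition of step (4) stronger. The proof of (a) does not depend on which atom step (5) resolves. So (a) holds for $k$-derivations.

Conversely, a successful derivation involves finitely many atoms, and on these $R_k$ agrees with $\preceq$ for large $k$. It is then a $k$-derivation. The successful $k$-derivations can be enumerated uniformly in $k$ and the query, with bases requested only for atoms of $F$. Dovetailing over $k$ and over the ground instances of $Q$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:context}]
Let $P_i$ be the union of the successful queries among $Q_1,\dots,Q_i$. The following two statements hold for every $i$.
\begin{itemize}
\item Each $S\in\mathcal K_i$ is safe, and every RAS that includes $\hd(S)$ satisfies $P_i$.
\item In every RAS that satisfies $P_i$, some $S\in\mathcal K_i$ is valid.
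\end{itemize}
They are trivial for $i=0$ and unaffected by an unsuccessful query. For a successful query, the first follows from Theorem~\ref{thm:main}(a) and the fact that tables only grow. The second follows from Theorem~\ref{thm:main}(b).

Each $\mathcal K_i$ is nonempty, so by the first statement and Lemma~\ref{lem:extend} some RAS satisfies $P_i$. In particular, if $Q_i$ succeeds then some RAS satisfies $P_{i-1}\cup Q_i$. Conversely, if a RAS satisfies $P_{i-1}\cup Q_i$, the second statement and Theorem~\ref{thm:main}(b) show that $Q_i$ succeeds. Finally, a RAS that satisfies $P_k$ satisfies each $P_{i-1}$, so it satisfies no unsuccessful $Q_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:term}]
Let $U$ be the union of the sets $\dn A$ over the atoms $A$ of $Q$, and let $n=|U|$. The set $U$, the rules with head in $U$, and the restriction of $\preceq$ to $U$ are finite. They can be computed as in the proof of Proposition~\ref{prop:classes}, now following all body literals.

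Supports, witnesses and challengers stay within $U$, so the tree is finitely branching and computable. A derivation contains at most $n$ steps of kinds (3) and (5), and each of them adds at most $n$ goals. Every other step decreases the weight of $G$. So derivations have length at most $n+n^2+2|Q|$. For a sequence, define $U$ from the atoms of all its queries.
\end{proof}

The lower bounds in Theorems~\ref{thm:finite} and~\ref{thm:analytic} share one construction. It uses maximality to express a universal quantifier, much as minimality is used in \cite{EG95}.

Let $H$ be a set of ground definite rules. Let $x_i,\bar x_i$ and $y_j,\bar y_j$ be distinct atoms that are not heads of $H$, and let $g_k$ be further atoms. The index sets may be infinite. With new atoms $t$, $u$ and $w_k$, the program $\Pi(H)$ consists of
\[
\begin{array}{ll}
x_i\ar\no\bar x_i. & \bar x_i\ar\no x_i.\\
y_j\ar t,\no\bar y_j.\qquad & \bar y_j\ar t,\no y_j.\\
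w_k\ar\no t. & w_k\ar g_k.\\
t\ar\no u. & u\ar t,Z.\quad\text{(for every atom $Z$)}
\end{array}
\]
together with the rules of $H$, each with $t$ added to its body. An \emph{$x$-choice} consists of exactly one atom from each pair $x_i,\bar x_i$, and \emph{$y$-choices} are defined likewise. An $x$-choice $X$ is \emph{winning} if there is no $y$-choice $Y$ such that the least model of $H\cup X\cup Y$ contains every $g_k$. Let $\Omega$ be the set of all $w_k$.

\begin{lemma}\label{lem:gadget}
For every layering, the RASs of $\Pi(H)$ that omit $t$ are exactly the sets $X\cup\Omega$ with $X$ winning.
\end{lemma}

\begin{proof}
No CS set contains $u$, since every support for $u$ contains $t\ar\no u$. Each set $X\cup\Omega$ is CS, and every CS set that omits $t$ is included in one of them. As every RAS is an MCS, a RAS that omits $t$ has the form $X\cup\Omega$.

We claim that $X\cup\Omega$ is an MCS iff $X$ is winning. A CS set $I\supsetneq X\cup\Omega$ must contain $t$. So each $w_k$ is supported through $g_k$, and $g_k\in I$. Extend the $y$-atoms of $I$ to a $y$-choice $Y$. By induction along supports, $I\setminus(\Omega\cup\{t\})$ is included in the least model of $H\cup X\cup Y$. Hence $X$ is not winning. Conversely, if the least model $L$ of some $H\cup X\cup Y$ contains every $g_k$, then $L\cup\Omega\cup\{t\}$ is a CS set that properly includes $X\cup\Omega$.

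By Proposition~\ref{prop:char}, it remains to show that an MCS $X\cup\Omega$ blocks every atom $B$ outside it. If $B$ is an $x$-atom, its partner lies in $X\cap\dn B$, and the two are not compatible. If $B$ is the head of no rule, then $\{B\}$ is not compatible. Otherwise $B$ is $t$ or depends on $t$, and $t$ depends on every atom through $u$. Then $\dn B$ contains all atoms, and $B$ is blocked by maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Theorem~\ref{thm:main} applies by Proposition~\ref{prop:classes}(a). The count in the proof of Theorem~\ref{thm:term}, with $U$ the set of all atoms, shows that derivations have polynomial size. Compatibility of $Y$ is in NP, as one can guess a consistent support whose heads include $Y$. So a successful derivation, with its witnesses, can be guessed and then checked in polynomial time with an NP oracle.

For hardness, deciding $\exists\vec x\,\forall\vec y\,\neg\varphi$ for $\varphi$ in conjunctive normal form is $\Sigma^p_2$-complete \cite{Sto76}. Let $H$ contain $g_k\ar\ell$ for each literal $\ell$ of the $k$th clause of $\varphi$, where $\neg x_i$ and $\neg y_j$ are written $\bar x_i$ and $\bar y_j$. The formula is true iff a winning $x$-choice exists. By Lemma~\ref{lem:gadget}, this holds iff some RAS of $\Pi(H)$ satisfies $\no t$.

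For an atomic query, add to $\Pi(H)$ the single rule $q\ar\no t$, with $q$ new. Under the dependency layering, $\{q\}$ is a new top layer. The RASs are those of $\Pi(H)$, with $q$ added exactly when $t$ is absent.
\end{proof}

\section{Proofs from Section~\ref{sec:limits}}

The programs below use only the constant $0$ and the unary function symbol $s$. We identify ground terms with natural numbers.

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Being CS is an arithmetical property of a set. By Proposition~\ref{prop:char}, being a RAS is $\Pi^1_1$ for any r.e.\ layering. The problems are therefore in $\Sigma^1_2$.

Let $P$ be a $\Sigma^1_2$-complete set. By the normal form theorem for set quantifiers \cite[Chapter~16]{Rog67}, there is a computable relation $R$ such that
\[
e\in P\iff\exists\alpha\in2^\omega\ \neg\exists\beta\in2^\omega\ \forall k\,\exists m\ R(e,k,\alpha{\upharpoonright}m,\beta{\upharpoonright}m).
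\]
Code binary strings by numbers, with $0$ for the empty string. Every computable relation is definable by a definite program over $0$ and $s$ \cite{Llo87}. Let $H_e$ contain such definitions of $R$, by a predicate $r$, and of the relations $a_0,a_1$ that append a bit to a string. Add the rules
\[
\begin{array}{l}
\mathit{px}(0,0).\\
\mathit{px}(s(N),V)\ar\mathit{px}(N,U),\ \bar x(N),\ a_0(U,V).\\
\mathit{px}(s(N),V)\ar\mathit{px}(N,U),\ x(N),\ a_1(U,V).
\end{array}
\]
Add the corresponding rules for $\mathit{py}$, $\bar y$ and $y$, and also
\[
g(K)\ar\mathit{px}(N,U),\ \mathit{py}(N,V),\ r(e,K,U,V).
\]
Choices $X,Y$ correspond to sequences $\alpha,\beta$. The least model of $H_e\cup X\cup Y$ contains $g(k)$ iff $\exists m\,R(e,k,\alpha{\upharpoonright}m,\beta{\upharpoonright}m)$. So $e\in P$ iff a winning $x$-choice exists.

The set $\Pi(H_e)$ is the instantiation of a finite program computable from $e$, with one rule for $u$ per predicate symbol. Its dependency preorder is well-founded: the layers are the pairs $\{x(i),\bar x(i)\}$, the singletons of atoms without rules, and one layer above them with all the remaining atoms. Adding $q\ar\no t$ as before, Lemma~\ref{lem:gadget} gives hardness under the dependency layering.

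For the flat layering, add instead the following variant of Yablo's paradox \cite{Yab93}, with new predicates $o$ and $p$:
\[
o(N)\ar t,\no p(s(N)).\qquad o(N)\ar o(s(N)).\qquad p(N)\ar o(N).
\]
Let $I$ be a CS set that contains $t$. If $p(n)\in I$, then $p(m)\notin I$ for some $m>n$. So $I$ omits infinitely many $p$-atoms. Adding one of them, together with all $o$-atoms, gives a larger CS set. Hence no MCS contains $t$.

The CS sets that omit $t$ are the same as for $\Pi(H_e)$. A CS set that contains $t$ remains CS when its $o$-atoms and $p$-atoms are deleted. So $X\cup\Omega$ is still an MCS exactly when $X$ is winning. Thus the extended program has a RAS iff $e\in P$, and every RAS contains $w(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Fix a two-counter machine for which the set $\Halt$ of those $x$ such that it halts from the counters $(x,0)$ is undecidable \cite{Min67}. The complement of $\Halt$ is not r.e. Let $H_0$ contain the fact $h_z(X,Y,N)$ for the halting state $z$, and $h(X,N)\ar h_{z_0}(X,0,N)$ for the initial state $z_0$. For an increment of the first counter that leads from state $i$ to state $j$, it contains
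\[
h_i(X,Y,s(N))\ar h_j(s(X),Y,N).
\]
For a decrement leading to $j$, with a jump to $l$ on zero, it contains
\[
h_i(s(X),Y,s(N))\ar h_j(X,Y,N).\qquad h_i(0,Y,s(N))\ar h_l(0,Y,N).
\]
The second counter is treated likewise. The program $H_0$ is definite, acyclic and finitely recursive. Its least model contains $h(x,n)$ iff the machine halts from $(x,0)$ within $n$ steps.

(a) Add to $H_0$ the rules
\[
b(X).\qquad b(X)\ar c(X,N).\qquad c(X,N)\ar h(X,N),\no b(X).
\]
The new layers are the sets $\{b(x)\}\cup\{c(x,n):n\geq0\}$, which lie directly above atoms of $H_0$. The only support for $b(x)$ is its fact, and the supports for $c(x,n)$ are obtained from those for $h(x,n)$. So the program is finitely based over all atoms.

If $x\in\Halt$, some $c(x,n)$ has a support, and this support is a safe table. By Lemma~\ref{lem:extend}, some RAS contains $c(x,n)$ and hence omits $b(x)$. If $x\notin\Halt$, no RAS contains any $h(x,n)$. The simplified layer of $b(x)$ then has $\{b(x)\}$ as its only MCS. So $\no b(x)$ holds in some RAS iff $x\in\Halt$.

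(b) Add to $H_0$ the rules
\[
r(X,N)\ar\no h(X,N),\no o(X,N).\qquad o(X,N)\ar\no r(X,s(N)).
\]
The ground dependency graph is acyclic. So Definition~\ref{def:ras} says that an atom is in $M$ iff one of its rules has a body true in $M$. On the atoms of $H_0$, this determines the least model of $H_0$.

If $r(x,0)\in M$, then by induction $r(x,n)\in M$ and $h(x,n)\notin M$ for all $n$, so $x\notin\Halt$. Conversely, extend the least model of $H_0$ by all $r(x,n)$ with $x\notin\Halt$ and all $o(x,n)$ with $x\in\Halt$. The result satisfies the condition above. So $r(x,0)$ belongs to some RAS iff $x\notin\Halt$.

(c) The only RAS of $H_0$ is its least model. It satisfies all instances of $\ar h(x,N)$ iff $x\notin\Halt$.
\end{proof}

\end{document}
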